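# A Sharp Bound for Sparse Approximations That Beat the Zero Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many non-zero entries a matrix needs in order to be closer to a given $n\times n$ matrix $A$, in the spectral norm, than the zero matrix is. For a random orthogonal $A$ the answer is $\Theta(n^2)$: below a constant density, no choice of positions and real values lowers the error by any amount. For the Walsh–Hadamard matrix, the usual example of a matrix that cannot be sparsified, $n^{\log_2 3}$ entries suffice.

More generally, for matrices of stable rank $r$ and $0<\eta\le 1/2$, relative error $1-\eta$ takes $\Theta(r^2+\eta rn)$ entries in the worst case. A two-pass sampling procedure achieves this up to a logarithmic factor. The lower bound also limits what sparse preconditioners can do.

## 1 Introduction

Iterative methods for eigenvectors and linear systems run faster on sparse matrices. It is therefore common to replace a dense matrix $A$ by a sparse matrix $B$ for which the spectral norm $\|A-B\|_2$ is small. The choice $B=0$ costs nothing and has error $\|A\|_2$, so this is the baseline that any sparsification must beat.

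Achlioptas and McSherry [AM07] constructed sparse approximations by sampling entries at random. Arora, Hazan and Kale [AHK06] gave a one-pass procedure that keeps the large entries and randomly rounds the small ones. The sampling probabilities were later refined by Drineas and Zouzias [DZ11], Achlioptas, Karnin and Liberty [AKL13], and Braverman *et al.* [BKKS21].

Arora, Hazan and Kale test the first two algorithms on a Hadamard matrix, with the allowed error a fraction of $\|A\|_2$, and record "no sparsification" for both. This is unavoidable: looking at one row at a time shows that error $(1-\eta)\|A\|_2$ requires $\eta n^2$ entries. But that bound vanishes with $\eta$. It leaves open the possibility that a few entries always buy a little accuracy, as they do in the Frobenius norm. Is there a matrix for which they buy nothing at all?

This note shows that there is. For almost every orthogonal matrix, in the sense of probability tending to one, the best approximation with $c_0n^2$ entries is no better than zero, where $c_0>0$ is an absolute constant. The Walsh–Hadamard matrix does not have this property. In general, sparsifying a matrix of stable rank $r$ can carry a fixed cost of order $r^2$, after which the cost grows linearly with the improvement $\eta$.

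The difficulty in the lower bound is that the improvement may be arbitrarily small and $B$ may be arbitrarily ill-conditioned. Our approximation of the Walsh–Hadamard matrix exploits exactly this freedom. A net for the $m$ entries of $B$ needs mesh about $\eta$, so its size grows like $(1/\eta)^m$ and it is useless as $\eta\to0$. We instead discretize the *graph* $\{(x,Bx)\}$, and show that these subspaces have a small net regardless of conditioning.

## 2 Preliminaries

All matrices are real. We write $\mathrm{nnz}(B)$ for the number of non-zero entries of $B$, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$. The *stable rank* of $A\neq0$ is $\|A\|_F^2/\|A\|_2^2$. For $\eta>0$ define

$$m_\eta(A)=\min\{\mathrm{nnz}(B):\ \|A-B\|_2\le(1-\eta)\|A\|_2\},$$

and let

$$m_0(A)=\min\{\mathrm{nnz}(B):\ \|A-B\|_2<\|A\|_2\}.$$

Thus $1\le m_0(A)\le m_\eta(A)$. Padding $A$ with zero rows and columns changes neither quantity, since passing to a submatrix does not increase the spectral norm.

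A *random orthogonal matrix* is one drawn from Haar measure. The orthogonal group has two *components*, of determinant $1$ and $-1$.

We use one consequence of the Hoffman–Wielandt inequality. If $\phi:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz and $X,X'$ are symmetric $k\times k$ matrices, then

$$|\operatorname{tr}\phi(X)-\operatorname{tr}\phi(X')|\ \le\ \Lambda\sqrt k\,\|X-X'\|_F. \tag{1}$$

## 3 Algorithm and Comparison of Results

The procedure SHRINK in Figure 1 takes a matrix normalized so that $\|A\|_2=1$. It applies the rounding rule of [AHK06] with a separate threshold for each entry, and then scales the result down.

---

**Procedure** SHRINK$(A,\eta)$

1. Compute the Euclidean norms $p_i$ of the rows and $q_j$ of the columns. Set $s=800\|A\|_F\ln(2n)$.
2. **For each** $A_{ij}\ne0$, set $w_{ij}=2p_iq_j+\eta\left(\frac{p_i}{q_j}+\frac{q_j}{p_i}\right)$ and $t_{ij}=\frac1{s\,w_{ij}}$.
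   - **If** $|A_{ij}|\ge t_{ij}$, set $\tilde A_{ij}=A_{ij}$.
   - **Else** set $\tilde A_{ij}=\operatorname{sgn}(A_{ij})\,t_{ij}$ with probability $|A_{ij}|/t_{ij}$, independently.
3. **Return** $B=2\eta\tilde A$, where all unset entries are zero.

Figure 1: Procedure SHRINK

---

The following theorems are proved in Section 4.

**Theorem 1** *Let $1\le r\le n$ be integers and let $0<\eta\le\frac12$. The maximum of $m_\eta(A)$ over $n\times n$ matrices of stable rank at most $r$ is*

$$\Theta(r^2+\eta rn).$$

*Moreover, for every such $A$ with $\|A\|_2=1$:*

1. *A matrix $B$ with $O(r^2+\eta rn)$ non-zero entries and $\|A-B\|_2\le1-\eta$ can be found in deterministic polynomial time.*
2. SHRINK *makes two passes, takes $O(\mathrm{nnz}(A)+n)$ time, and keeps $O((r^2+\eta rn)\log 2n)$ entries in expectation. Its error is at most $1-\eta$ with probability at least $1-1/n$.*

The term $r^2$ in the lower bound comes from our main result. Removing the top $k-1$ singular values of $A$ leaves error $\sigma_k(A)$. When the singular vectors are random, doing any better takes about $k^2$ entries.

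**Theorem 2** *For every $\delta\in(0,\frac12)$ there is $c>0$ with the following property. Let $A=OA_0$, where $A_0$ is a fixed $n\times n$ matrix and $O$ is random orthogonal. Let $1\le k\le n$ and $1\le m\le n^2$ satisfy*

$$m\ln(en^2/m)\le ck^2 .$$

*Then with probability at least $1-e^{-ck^2}$, for every $B$ with $\mathrm{nnz}(B)\le m$, at least $(\frac12-\delta)k$ singular values of $A-B$ are greater than or equal to $\sigma_k(A)$.*

*In particular, $m_0(O)\ge c_0n^2$ with probability $1-e^{-\Omega(n^2)}$, for an absolute constant $c_0>0$.*

The fraction $\frac12$ is optimal. Indeed,

$$(O-tI)^\top(O-tI)=(1+t^2)I-t(O+O^\top),$$

and $O+O^\top$ is almost surely nonsingular. So a small $t$ of the right sign pushes at least half of the singular values below $1$. Appendix C shows that the logarithm cannot be dropped either.

**Theorem 3** *Let $H$ be the Walsh–Hadamard matrix of order $n=2^\ell$, and let $1\le j\le\ell$. For $\eta=6^{-j}$ we have $m_\eta(H)\le(3/4)^jn^2$. In particular, $m_0(H)\le n^{\log_23}$.*

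The table compares the cost of the first improvement with the cost of halving the error.

| Matrix | $m_0$ | $m_{1/2}$ |
|---|---|---|
| Worst case of stable rank at most $r$ | $\Theta(r^2)$ | $\Theta(rn)$ |
| Walsh–Hadamard | $O(n^{1.585})$ | $\Theta(n^2)$ |
| Random orthogonal | $\Theta(n^2)$ | $\Theta(n^2)$ |

The method also applies to preconditioners, including incomplete Cholesky factors with arbitrary patterns and values.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $A=O\operatorname{diag}(\lambda_1,\dots,\lambda_n)O^\top$, with $O$ random orthogonal and $\lambda_1\ge\dots\ge\lambda_n>0$. Let $1\le k\le n/2$ and $1\le m\le n^2$ satisfy $m\ln(en^2/m)\le ck^2$. Call a positive definite matrix cheap if it has at most $m$ non-zero entries, or equals $LL^\top$ for an $n\times n$ matrix $L$ with $\mathrm{nnz}(L)\le m$.*

*With probability at least $1-e^{-ck^2}$, whenever $X$ or $X^{-1}$ is cheap, the condition number of $X^{-1/2}AX^{-1/2}$ is at least $\lambda_k/\lambda_{n-k+1}$.*

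We now compare these results with earlier work. At relative error $1-\eta\ge\frac12$, the bounds of [AM07, DZ11] are $\tilde O(rn)$. The bound of [BKKS21], which extends [AKL13], is $\tilde O(\mu r+\sqrt{\mu rn})$. Here $\mu\le n$ is the numerical sparsity of $A$, so this is again $\tilde O(rn)$ in the worst case. None of these bounds improves as $\eta\to0$, whereas ours falls to $O(r^2)$, independent of $n$.

Scaling down an unbiased estimate is a standard device in gradient compression [BHRS23], but by itself it saves no entries. Our saving comes from requiring accuracy mainly along the large singular directions. We obtain that accuracy from norm-squared sampling [RV07], or from the extension of [BSS12] due to Cohen, Nelson and Woodruff [CNW16].

The lower bound of [BKKS21] applies to relative error below $\frac12$. We know of no earlier quadratic lower bound that survives as $\eta\to0$. Theorem 2 can be read as a metric form of the rigidity of generic matrices [Val77]: many singular values of $O-B$ are at least $1$, where rigidity only says that they are non-zero. It also shows that no compressor with fewer than $c_0n^2$ output entries is contractive for the spectral norm in the sense of [GGTR25], however weak the contraction.

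The closest precedent concerns vectors. A subspace contains a point at $\ell_\infty$ distance less than $1$ from a sign vector exactly when it meets that vector's open orthant. The counts of Wendel [Wen62] and Cover [Cov65] show that a low-dimensional subspace meets few orthants, and Warren [War68] treats polynomial families. Proposition 1 below is a matrix analogue, in which orthogonal matrices replace sign vectors. There is now a continuum of orthants, so they cannot be counted.

## 4 Analysis

We begin with the upper bound. Let $\|A\|_2=1$ and $\|A\|_F^2\le r$, and put

$$P=(AA^\top+\eta I)^{1/2},\qquad Q=(A^\top A+\eta I)^{1/2}.$$

**Lemma 1** *If $\|P(A-\tilde A)Q\|_2\le\frac18$, then $\|A-2\eta\tilde A\|_2\le1-\eta$.*

PROOF: Let $x,y$ be unit vectors, with coordinates $x_i,y_i$ in the left and right singular bases of $A$. Then

$$\begin{aligned}
x^\top(A-2\eta\tilde A)y&\le(1-2\eta)\,x^\top Ay+\frac\eta4\|P^{-1}x\|_2\|Q^{-1}y\|_2\\
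&\le\sum_i\frac{x_i^2+y_i^2}2\left[(1-2\eta)\sigma_i+\frac{\eta}{4(\sigma_i^2+\eta)}\right].
\end{aligned}$$

If $\sigma_i\ge\frac12$, the bracket is at most $(1-2\eta)+\eta$. Otherwise it is at most $(\frac12-\eta)+\frac14$. Both are at most $1-\eta$. □

**Lemma 2** *Items 1 and 2 of Theorem 1 hold.*

PROOF: For each $A_{ij}\neq0$ define

$$z_{ij}=\sqrt{|A_{ij}|}\begin{pmatrix}\sqrt{q_j/p_i}\;Pe_i\\ \operatorname{sgn}(A_{ij})\sqrt{p_i/q_j}\;Qe_j\end{pmatrix}\in\mathbb R^{2n}.$$

Since $\|Pe_i\|_2^2=p_i^2+\eta$ and $\|Qe_j\|_2^2=q_j^2+\eta$, we have $\|z_{ij}\|_2^2=|A_{ij}|w_{ij}$. Also,

$$Z:=\sum_{ij}z_{ij}z_{ij}^\top=\begin{pmatrix}PD_1P&PAQ\\QA^\top P&QD_2Q\end{pmatrix}$$

with $D_1,D_2$ diagonal. By Cauchy–Schwarz, $(D_1)_{ii}=\sum_j|A_{ij}|q_j/p_i\le\sqrt r$, and likewise for $D_2$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence

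$$\|Z\|_2\le3\sqrt r,\qquad \operatorname{tr}Z\le2\sqrt r\,(r+\eta n).$$

Suppose that weights $\xi_{ij}$ satisfy

$$\Big\|\sum_{ij}\xi_{ij}z_{ij}z_{ij}^\top-Z\Big\|_2\le\tfrac18. \tag{2}$$

The upper right block then shows that $\tilde A_{ij}=\xi_{ij}A_{ij}$ satisfies the hypothesis of Lemma 1.

For item 1 we use the following result of [CNW16, Section 4]. Given $Z=\sum_az_az_a^\top$, $h\ge1$ and $\epsilon\in(0,\frac12)$, one can find weights $\xi_a\ge0$ in deterministic polynomial time, only $O(h/\epsilon^2)$ of them non-zero, such that

$$\Big\|\sum_a\xi_az_az_a^\top-Z\Big\|_2\le\epsilon\big(\|Z\|_2+\operatorname{tr}Z/h\big).$$

Taking $h=r+\eta n$ and $\epsilon=1/(40\sqrt r)$ gives (2) with $O(r^2+\eta rn)$ non-zero weights.

For item 2, SHRINK sets $\xi_{ij}=1/\pi_{ij}$ with probability $\pi_{ij}=\min\{1,s\|z_{ij}\|_2^2\}$, and $\xi_{ij}=0$ otherwise. It keeps at most $s\operatorname{tr}Z$ entries in expectation. We may assume here that $r=\|A\|_F^2$, since the estimates above hold for real $r\ge1$.

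The matrix Bernstein inequality [Tro12] says that independent, centered, symmetric $2n\times2n$ matrices $X_a$ of norm at most $b$ satisfy

$$\Pr\Big[\big\|\textstyle\sum_aX_a\big\|_2\ge t\Big]\le4n\exp\Big(-\dfrac{t^2/2}{v+bt/3}\Big),\qquad v=\big\|\textstyle\sum_a\mathbb E X_a^2\big\|_2 .$$

For the matrices $(\xi_{ij}-1)z_{ij}z_{ij}^\top$ we may take $b=1/s$, and $v\le\|Z\|_2/s$. So (2) fails with probability at most $4n\exp(-s/(400\sqrt r))=1/n$. □

We turn to the lower bounds, which rest on the following statement.

**Proposition 1** *For every $\delta\in(0,\frac12)$ and integer $d\ge1$ there is $\gamma>0$ with the following property. Let $k$ be even and let $1\le m\le\gamma k^2$. Let $B(\theta)$ be a $k\times k$ matrix whose entries are polynomials of degree at most $d$ in $\theta\in\mathbb R^m$, and let $R$ be a random orthogonal $k\times k$ matrix. With probability at least $1-e^{-\gamma k^2}$, for all $\theta$, the matrix*

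$$R^\top B(\theta)+B(\theta)^\top R$$

*has at most $(\frac12+\delta)k$ positive eigenvalues and at most $(\frac12+\delta)k$ negative eigenvalues.*

Call a $k\times k$ matrix *balanced* if $\sigma_{k/2}\ge1\ge\sigma_{k/2+1}$. Let $\mathcal B$ be the set of balanced matrices of the form $tB(\theta)+t'I$, with $t,t'\in\mathbb R$.

It suffices to show that $R^\top B+B^\top R$ has at least $(\frac12-\delta)k$ negative eigenvalues for every $B\in\mathcal B$. To see this, suppose that the conclusion fails at $\theta$. Then one of $\pm B(\theta)$ gives more than $(\frac12+\delta)k$ positive eigenvalues. This persists after we add a small multiple of $I$ that makes the matrix invertible, and a positive multiple of the result is balanced.

For a $k\times k$ matrix $B$, define

$$F_B=\begin{pmatrix}I\\B\end{pmatrix}(I+B^\top B)^{-1/2},\qquad\Pi_B=F_BF_B^\top,\qquad\hat R=\begin{pmatrix}0&R^\top\\R&0\end{pmatrix}.$$

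The columns of $F_B$ are an orthonormal basis for the graph of $B$, and $\Pi_B$ is the projection onto it. Set

$$Y_B(R)=F_B^\top\hat RF_B=(I+B^\top B)^{-1/2}(R^\top B+B^\top R)(I+B^\top B)^{-1/2}.$$

Then $\|Y_B(R)\|_2\le1$. By Sylvester's law of inertia, $Y_B(R)$ has as many negative eigenvalues as $R^\top B+B^\top R$.

The next two lemmas are proved in Appendices A and B.

**Lemma 3** *Let $\Delta=\binom{(d+1)k^2+m+2}{m+2}$, and let $\rho>0$ satisfy $2\Delta\le e^{\rho k^2}$. There is a set $T\subseteq\mathcal B$ with $|T|\le2\Delta$ such that every $B\in\mathcal B$ has some $B'\in T$ with $\|\Pi_B-\Pi_{B'}\|_F^2\le2\rho k$.*

**Lemma 4** *There is an absolute constant $C_1$ with the following property. Let $k$ be even, $B$ balanced, $0<\tau<1$, and $R$ uniform on either component. The expected number of eigenvalues of $Y_B(R)$ in $(-\tau,\tau)$ is at most $C_1k/\ln(1/\tau)+4$.*

Fix $\tau=e^{-4C_1/\delta}$ and $\beta=\delta^2\tau^2/1536$. Define

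$$\phi(x)=\min\{1,\max\{0,-x/\tau\}\},\qquad f_B(R)=\operatorname{tr}\phi(Y_B(R)).$$

Then $f_B(R)$ is a lower bound on the number of negative eigenvalues of $Y_B(R)$.

**Lemma 5** *If $B$ is balanced and $k\ge16/\delta$ is even, then $\Pr[f_B(R)<(\frac12-\frac\delta2)k]\le e^{-\beta k^2}$.*

PROOF: Condition on the component of $R$. Since $k$ is even, $-R$ has the same distribution as $R$. Also $Y_B(-R)=-Y_B(R)$, and $\phi(x)+\phi(-x)=1$ whenever $|x|\ge\tau$. Lemma 4 therefore gives

$$\mathbb Ef_B\ \ge\ \tfrac12\left(k-\tfrac{\delta k}4-4\right)\ \ge\ \left(\tfrac12-\tfrac\delta4\right)k .$$

We use concentration on the orthogonal group [Mec19, Theorem 5.17]. If $f$ is $\Lambda$-Lipschitz in the Frobenius norm on one component, then

$$\Pr[f\le\mathbb Ef-t]\le\exp\left(-\frac{(k-2)t^2}{24\Lambda^2}\right).$$

Since $\|Y_B(R)-Y_B(R')\|_F\le\sqrt2\|R-R'\|_F$, inequality (1) allows $\Lambda=\sqrt{2k}/\tau$. Take $t=\delta k/4$ and use $k-2\ge k/2$. □

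PROOF OF PROPOSITION 1: Let $\rho=(\delta\tau/8)^2$, so that $\rho>\beta$. We have $1\le\gamma k^2$ and $m+2\le3\gamma k^2$. The bound $\binom ab\le(ea/b)^b$ then gives

$$\ln(2\Delta)\le\gamma k^2\left(1+3\ln\Big(e+\frac{e(d+1)}{3\gamma}\Big)\right).$$

Choose $\gamma\le\beta/2$ so small that the right side is at most $\beta k^2/2$. Then $k\ge\gamma^{-1/2}\ge16/\delta$, and Lemma 3 supplies a net $T$ of size at most $e^{\beta k^2/2}$. By Lemma 5 and the union bound, with probability at least $1-e^{-\gamma k^2}$,

$$f_{B'}(R)\ge\left(\tfrac12-\tfrac\delta2\right)k\qquad\text{for all }B'\in T.$$

Now take any $B\in\mathcal B$ and its neighbor $B'\in T$. The eigenvalues of $\Pi_B\hat R\Pi_B$ are those of $Y_B(R)$ together with $k$ zeros. Since $\phi(0)=0$, we have $f_B(R)=\operatorname{tr}\phi(\Pi_B\hat R\Pi_B)$. Moreover,

$$\|\Pi_B\hat R\Pi_B-\Pi_{B'}\hat R\Pi_{B'}\|_F\le2\|\Pi_B-\Pi_{B'}\|_F\le2\sqrt{2\rho k}.$$

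Applying (1) in dimension $2k$ gives $|f_B(R)-f_{B'}(R)|\le4\sqrt\rho\,k/\tau=\delta k/2$. Hence $f_B(R)\ge(\frac12-\delta)k$, as required. □

PROOF OF THEOREM 2: The hypothesis forces $k\ge c^{-1/2}$. An odd $k$ can therefore be handled by applying the even case to $k-1$ and $\delta/2$, and decreasing $c$. So let $k$ be even. Take $\gamma$ from Proposition 1 with $d=1$, and let $c=\gamma/2$.

Write $A=U\Sigma V^\top$, with $\Sigma,V$ fixed and $U$ random orthogonal. We may generate $U$ as $U'\operatorname{diag}(R,I_{n-k})$, where $U'$ and $R$ are independent random orthogonal matrices. Let $W$ and $V_k$ consist of the first $k$ columns of $U'$ and $V$, and condition on $U'$. For every $B$,

$$(WR)^\top(A-B)V_k=\Sigma_k-R^\top(W^\top BV_k),\qquad\Sigma_k=\operatorname{diag}(\sigma_1(A),\dots,\sigma_k(A)).$$

For each set of $m$ positions, $W^\top BV_k$ is a linear function of the entries of $B$ in those positions. There are $\binom{n^2}m\le e^{ck^2}$ such sets. So with probability at least $1-e^{-ck^2}$, the conclusion of Proposition 1 holds for all of them.

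On this event, for every $B$ with $\mathrm{nnz}(B)\le m$, there is a subspace of dimension at least $(\frac12-\delta)k$ on which $x^\top R^\top W^\top BV_kx\le0$. For unit vectors $x$ in that subspace,

$$\|(A-B)V_kx\|_2\ \ge\ (WRx)^\top(A-B)V_kx\ \ge\ x^\top\Sigma_kx\ \ge\ \sigma_k(A).$$

The Courant–Fischer theorem gives the first claim.

For the second, take $A_0=I$, $k=n$, $\delta=\frac14$ and $m=\lfloor c_0n^2\rfloor$, where $c_0<1$ satisfies $c_0\ln(e/c_0)\le c$. If $c_0n^2<1$, the claim holds because $m_0\ge1$. □

PROOF OF THEOREM 1: Lemma 2 gives the upper bound. For the lower bound it is enough to obtain the two terms from separate matrices. By Theorem 2, some $r\times r$ orthogonal matrix has $m_\eta\ge m_0\ge c_0r^2$, and we pad it with zeros.

For the other term, let $n'$ be the largest power of two not exceeding $n$. Take $\min\{r,n'\}$ rows of the orthogonal Walsh–Hadamard matrix of order $n'$, and pad with zeros. If $B$ has $b$ non-zero entries in one of these rows, that row of the error has squared norm at least $1-b/n'$. This must be at most $(1-\eta)^2\le1-\eta$, so $b\ge\eta n'$. Summing over the rows gives $\mathrm{nnz}(B)\ge\eta rn/4$. □

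PROOF OF THEOREM 3: Normalize so that $H=H_2^{\otimes\ell}$ is orthogonal, and let

$$H_2=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad E=\begin{pmatrix}1&2\\0&-1\end{pmatrix},\qquad\text{so that}\quad H_2E=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&3\end{pmatrix}.$$

The last matrix is symmetric, with eigenvalues $\sqrt2\pm1$. Put

$$B=(\sqrt2-1)^j\,E^{\otimes j}\otimes H_2^{\otimes(\ell-j)}.$$

This matrix has $3^j4^{\ell-j}$ non-zero entries. The product $HB$ is symmetric, with eigenvalues in $[(\sqrt2-1)^{2j},1]$. Since $(\sqrt2-1)^2>\frac16$, we get $\|H-B\|_2=\|I-HB\|_2\le1-6^{-j}$. □

PROOF OF THEOREM 4: As before, we may assume that $k$ is even. Generate the top $k$ and bottom $k$ eigenvectors of $A$ as the columns of $(W_1+W_2R)/\sqrt2$ and $(W_1-W_2R)/\sqrt2$. Here $(W_1\ W_2)$ consists of $2k$ columns of a random orthogonal matrix, and $R$ is an independent random orthogonal $k\times k$ matrix.

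For a unit vector $x$, let $u,v=(W_1\pm W_2R)x/\sqrt2$. These are unit vectors in the top and bottom eigenspaces. For symmetric $X$,

$$u^\top Xu-v^\top Xv=2\,x^\top R^\top(W_2^\top XW_1)x.$$

The cheap matrices lie in $2\binom{n^2}m$ families, each with $m$ parameters and degree at most two. Condition on $W_1,W_2$ and apply Proposition 1, with $\delta=\frac14$ and $d=2$, to $W_2^\top XW_1$ in every family. If $c$ is small, then with probability at least $1-e^{-ck^2}$ the displayed quadratic form is not definite for any cheap $X$. It therefore vanishes at some unit $x$.

For that $x$ we have $u^\top Xu=v^\top Xv$. The generalized Rayleigh quotients $u^\top Au/u^\top Xu$ and $v^\top Av/v^\top Xv$ then have ratio at least $\lambda_k/\lambda_{n-k+1}$. If instead $X^{-1}$ is cheap, apply the same argument to the pair $(A^{-1},X^{-1})$, which has the same relative condition number. □

## 5 Conclusions

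We determined, up to constants, how many entries are needed in the worst case to lower the spectral error of a matrix of stable rank $r$ by a fraction $\eta$. The answer contains a term $r^2$ that does not vanish with $\eta$. For a random orthogonal matrix, the first improvement over zero already costs a constant fraction of all the entries.

Three things remain open. Our constant $c_0$ is very small, and we do not know the true critical density. The hard matrices are random, and we have no explicit example. Finally, we do not know whether $n^{\log_23}$ is the right order for the Walsh–Hadamard matrix.

## A Discretization

We prove Lemma 3 by combining a dimension count for polynomials with the standard fact that a matrix close to the identity has large rank (see [Alo09]).

PROOF OF LEMMA 3: Let $B_1,\dots,B_M\in\mathcal B$ satisfy $\|\Pi_{B_a}-\Pi_{B_b}\|_F^2>2\rho k$ for all $a\ne b$. We show that $M\le2\Delta$. A maximal such collection is then the required set $T$.

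Write $F_a=F_{B_a}$. We have

$$\|\Pi_{B_a}-\Pi_{B_b}\|_F^2=2k-2\|F_a^\top F_b\|_F^2 .$$

So for $a\ne b$, the squared singular values of $F_a^\top F_b$ have mean less than $1-\rho$. By the AM–GM inequality, $\det(F_a^\top F_b)^2\le e^{-\rho k}$.

Consider the symmetric $M\times M$ matrix

$$K_{ab}=\det(F_a^\top F_b)^k=\frac{\det(I+B_a^\top B_b)^k}{\det(I+B_a^\top B_a)^{k/2}\,\det(I+B_b^\top B_b)^{k/2}}.$$

Its diagonal entries equal $1$, and $K_{ab}^2\le e^{-\rho k^2}$ off the diagonal.

For fixed $a$, the numerator is a polynomial of degree at most $(d+1)k^2$ in the $m+2$ parameters $(\theta,t,t')$ of $B_b$. Such polynomials form a space of dimension $\Delta$. The denominator only rescales rows and columns, so $\operatorname{rank}K\le\Delta$. Applying Cauchy–Schwarz to the non-zero eigenvalues of $K$ gives

$$M^2=(\operatorname{tr}K)^2\le\Delta\|K\|_F^2\le\Delta\big(M+M^2e^{-\rho k^2}\big)\le\Delta M+M^2/2 .$$

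Hence $M\le2\Delta$. □

## B Small Eigenvalues

To prove Lemma 4, we compute the expected determinant of $Y_B(R)$ and deduce that its expected logarithm is at least $-O(k)$. The deduction needs the following estimate for a single random reflection.

**Lemma 6** *Let $j\ge2$, let $w$ be a uniform unit vector in $\mathbb R^j$, and let $\nu=(e_j-w)/\|e_j-w\|_2$. Every even polynomial $p$ of degree at most four satisfies*

$$\mathbb E\ln|p(\nu)|\ \ge\ \ln\mathbb E|p(\nu)|-C_0,$$

*where $C_0$ is an absolute constant.*

PROOF: Let $\alpha\in[0,\pi/2]$ be the angle between $\nu$ and $e_j$. The angle between $w$ and $-e_j$ is $2\alpha$, so $\alpha$ has density proportional to $\sin^{j-2}\alpha\,\cos^{j-2}\alpha$. Thus, with respect to surface measure on the hemisphere around $e_j$, the vector $\nu$ has density proportional to $\langle\nu,e_j\rangle^{j-2}$.

We may therefore write $\nu=g/\|g\|_2$, where $g$ has the log-concave density proportional to $g_j^{j-2}e^{-\|g\|_2^2/2}$ on $\{g_j>0\}$. The length $\|g\|_2$ is independent of $\nu$.

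Since $p$ is even, we can make it homogeneous of degree four without changing it on the sphere. Then $p(g)=\|g\|_2^4\,p(\nu)$. We may assume $p\ne0$.

The Carbery–Wright inequality [CW01, Theorem 8] says that, under any log-concave probability measure, a non-zero polynomial of degree at most four satisfies

$$\Pr\big[\,|p|\le\epsilon\,\mathbb E|p|\,\big]\le C\epsilon^{1/4}$$

with $C$ absolute. Integrating this tail gives $\mathbb E\ln|p(g)|\ge\ln\mathbb E|p(g)|-4C$. By independence,

$$\mathbb E\ln|p(\nu)|\ \ge\ \ln\mathbb E|p(\nu)|+\big(\ln\mathbb E\|g\|_2^4-\mathbb E\ln\|g\|_2^4\big)-4C.$$

The term in parentheses is non-negative by Jensen's inequality. □

PROOF OF LEMMA 4: Write $B=U\Sigma V^\top$. Then $Y_B(R)$ is orthogonally similar to $Y_\Sigma(U^\top RV)$, and $U^\top RV$ is again uniform on a component. So we may assume $B=\Sigma$. Put

$$a_i=(1+\sigma_i^2)^{-1/2},\qquad b_i=\sigma_i(1+\sigma_i^2)^{-1/2},$$

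and let $D_a,D_b$ be the corresponding diagonal matrices. Then

$$F:=F_B=\begin{pmatrix}D_a\\D_b\end{pmatrix},\qquad Y:=Y_B(R)=D_aR^\top D_b+D_bRD_a .$$

*Step 1: the expected determinant.* Let $R$ be uniform on the whole orthogonal group, and expand $\det(F^\top\hat RF)$ by the Cauchy–Binet formula. A maximal minor of $F$ vanishes unless it uses the rows in some set $J\subseteq[k]$ from the upper block and the rows in $J^c$ from the lower block. In that case it equals $\pm\prod_{i\in J}a_i\prod_{i\notin J}b_i$.

The minor of $\hat R$ belonging to a pair $J,J'$ vanishes unless $|J|+|J'|=k$. In that case it equals

$$\pm\det R_{(J')^c,\,J}\ \det R_{J^c,\,J'}.$$

If $J\neq J'$, negating a column of $R$ in their symmetric difference reverses the sign of this product, so its mean is zero.

If $J=J'$, then $|J|=k/2$ and the minor is $(-1)^{k/2}(\det R_{J^c,J})^2$. The squared maximal minors of the columns of $R$ in $J$ sum to one and are identically distributed, so each has mean $\binom k{k/2}^{-1}$. Therefore

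$$|\mathbb E\det Y|=\binom k{k/2}^{-1}\sum_{|J|=k/2}\ \prod_{i\in J}a_i^2\prod_{i\notin J}b_i^2 .$$

Because $B$ is balanced, every factor in the term $J=\{k/2+1,\dots,k\}$ is at least $\frac12$. Hence $|\mathbb E\det Y|\ge4^{-k}$. The same inequality must hold on at least one component, and we now let $R$ be uniform on that component.

*Step 2: the expected logarithm.* By the subgroup algorithm [DS87], a uniform element of a component can be written as

$$R=(I-2\nu_k\nu_k^\top)\cdots(I-2\nu_2\nu_2^\top)\operatorname{diag}(\pm1,1,\dots,1).$$

Here the sign is fixed, and the vectors $\nu_j\in\mathbb R^j\subseteq\mathbb R^k$ are independent and distributed as in Lemma 6.

With the other vectors held fixed, $Y=Y_0-2(uv^\top+vu^\top)$, where $u$ and $v$ are linear in $\nu_j$. The perturbation has rank at most two, so $\det Y$ is an even polynomial of degree at most four in $\nu_j$. This property is preserved when we average over any of the other vectors.

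Let $p_1=\det Y$, and let $p_j=\mathbb E_{\nu_j}p_{j-1}$ for $j=2,\dots,k$. Lemma 6 gives

$$\mathbb E_{\nu_j}\ln|p_{j-1}|\ge\ln|p_j|-C_0 .$$

All these logarithms are non-positive, so we may take expectations and chain the inequalities. With $C_1=C_0+\ln4$, we obtain

$$\mathbb E\ln|\det Y|\ \ge\ \ln|\mathbb E\det Y|-C_0k\ \ge\ -C_1k .$$

*Step 3: counting.* All eigenvalues of $Y$ lie in $[-1,1]$, and each one in $(-\tau,\tau)$ contributes at most $-\ln(1/\tau)$ to $\ln|\det Y|$. So the expected number of such eigenvalues is at most $C_1k/\ln(1/\tau)$.

Negating the first column of $R$ gives a uniform element of the other component, and changes $Y$ by a matrix of rank at most two. By interlacing, this changes the number of eigenvalues in an interval by at most four. □

## C The Logarithm in Theorem 2

Let $n=k^3$, $A_0=\operatorname{diag}(I_k,0)$ and $A=OA_0$, so that $\sigma_k(A)=\|A\|_2=1$. We show that $m_0(A)=O(k^2/\ln k)$ with probability $1-o(1)$ as $k\to\infty$. For $m$ of this order, $m\ln(en^2/m)=O(k^2)$. So the hypothesis of Theorem 2 is sharp here up to the constant.

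The non-zero columns of $A$ can be generated as $U=G(G^\top G)^{-1/2}$, where $G$ is an $n\times k$ standard Gaussian matrix. Let $h=\lceil36k/\ln k\rceil$, which is at most $k$ for large $k$. Choose $hk$ disjoint groups of $k$ rows, and assign $h$ groups to each column. In each group assigned to column $j$, set $B_{ij}=1$ in the row where $G_{ij}$ is largest. This defines an $n\times k$ matrix $B$ with $hk$ non-zero entries.

With probability $1-o(1)$, all the selected values lie between $\sqrt{\ln k}$ and $3\sqrt{\ln k}$. The diagonal entries of $G^\top B$ then lie between $h\sqrt{\ln k}$ and $3h\sqrt{\ln k}$. The off-diagonal entries are independent centered Gaussians of variance $h$. With probability $1-o(1)$, they form a matrix of norm at most $3\sqrt{hk}\le\frac12h\sqrt{\ln k}$.

Thus $G^\top B$ has norm at most $4h\sqrt{\ln k}$, and its symmetric part is at least $\frac12h\sqrt{\ln k}\cdot I$. Since $\|G^\top G/n-I\|_2\to0$ in probability, $U^\top B+B^\top U$ is positive definite with probability $1-o(1)$. For all small $t>0$ we then have

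$$(U-tB)^\top(U-tB)=I-t(U^\top B+B^\top U)+t^2B^\top B\prec I,$$

so $\|U-tB\|_2<1$. □
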